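# Characterization of the Maximal Correlations of Extreme Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which matrices occur as the matrix of pairwise maximal correlations of an extreme $n$-dimensional copula, $n\ge2$. A symmetric matrix $R$ with zero diagonal and entries in $[0,1]$ occurs if and only if its spectral radius is at least $1$. In particular, every extreme copula has two coordinates with maximal correlation at least $1/(n-1)$, and this constant is attained. Among the copulas whose maximal correlations are bounded entrywise by $R$, none is extreme when the spectral radius is below $1$, and a Baire-typical one is extreme otherwise. The same threshold governs a Birkhoff–von Neumann theorem for copulas in which each coordinate has an atomless conditional law given any other single coordinate. Below the threshold, every such copula is an exact mixture of copulas carried by graphs of measure preserving bijections. For every $R$ at or above the threshold, some such copula is not.

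## 1 Introduction

A linear optimization problem with fixed marginals can be reduced to the extreme copulas, so one wants to know what kind of dependence these copulas carry. The question goes back to Birkhoff's Problem 111 [2]. Douglas [4] and Lindenstrauss [14] gave a functional analytic criterion for extremality. For $n=2$, Lindenstrauss showed that extreme copulas are singular, and their supports were studied in [1], [10]. The examples of Losert [15] and Kun [13] show how far they can be from graphs of functions. A full geometric description is still missing, even in the plane (see [3]).

Ghosh and Bhandari [9] treated every dimension. They proved that extreme copulas are singular, gave sufficient conditions in terms of graphs, and showed that permutation copulas are dense. They asked for necessary and sufficient conditions that meet. Their density theorem implies that weakly continuous measures of association, such as Spearman's rho, cannot separate the extreme copulas from the rest. Maximal correlation is only lower semicontinuous, and we show that it gives a necessary condition and a sufficient condition that meet exactly.

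Let $R(\mu)$ be the matrix of pairwise maximal correlations of a copula $\mu$, with zero diagonal, and let $r$ denote spectral radius. Our main result, Theorem 5.5, is

$$\{R(\mu):\mu\text{ an extreme copula}\}=\{R: r(R)\ge1\},$$

where $R$ ranges over the symmetric matrices with zero diagonal and entries in $[0,1]$. For $r(R)\ge1$ we show more: extreme copulas form a dense $G_\delta$ among the copulas with $R(\mu)\le R$ (Theorem 4.4). When all off-diagonal entries of $R$ are $1$, this is the known genericity of extreme copulas (see [5], [9]). For $r(R)<1$, a copula with atomless pairwise conditional laws is an exact mixture of copulas carried by bijections (Theorem 6.3). These results characterize the possible matrices. They do not decide whether a given copula with $r(R(\mu))\ge1$ is extreme.

The condition $r(R)<1$ is a known criterion for a sum of Hilbert subspaces to be closed; see Kassabov [12] and Feshchenko [7]. Extremality concerns $L^1$, where the summands may have heavy tails, so we need a version for convergence in probability. We also need a separate argument that the closed sum is not the whole space. For that we borrow the unique neighbour idea from expander codes [17]. In Section 4 we produce a bounded function as a sum of very large functions of single coordinates, a device also used by Kun [13]. Theorem 6.3 is closest to Sudakov's decomposition of absolutely continuous bivariate copulas [18], and to the matching theorem of Lyons and Nazarov [16], which rests on expansion. It allows any dimension and singular measures, but because of its spectral hypothesis it does not contain Sudakov's theorem.

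## 2 Preliminaries

Fix $n\ge2$. Let $I=[0,1]$ and let $\lambda$ be Lebesgue measure. We identify a copula with its probability measure on $I^n$, and write $X=(X_1,\dots,X_n)$ for the coordinates. A copula is *extreme* if it is an extreme point of the convex set of all copulas.

**Definition 2.1.** The *maximal correlation* $\rho(U,V)$ is the least $c\ge0$ such that

$$|\operatorname{Cov}(f(U),g(V))|\le c\sqrt{\operatorname{Var}f(U)\operatorname{Var}g(V)}$$

whenever $f(U)$ and $g(V)$ are square integrable. The matrix $R(\mu)$ has zero diagonal and off-diagonal entries $\rho(X_i,X_j)$, computed under $\mu$.

Throughout, $R$ is a symmetric $n\times n$ matrix with zero diagonal and entries in $[0,1]$. By the Perron–Frobenius theorem, $r(R)$ is its largest eigenvalue and has a non-negative eigenvector. Put

$$\mathcal C_R=\{\mu: R(\mu)\le R\text{ entrywise}\}.$$

The marginals are fixed, and continuous $f,g$ suffice in Definition 2.1. Hence the entries of $R(\mu)$ are convex and lower semicontinuous for the uniform metric $d_\infty$, which metrizes weak convergence of copulas. So $\mathcal C_R$ is convex and compact, and it contains $\lambda^n$.

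**Definition 2.2.** A copula is *diffuse* if, for all $i\ne j$, the conditional law of $X_i$ given $X_j$ is almost surely atomless. It is *bijective* if it is the law of $(U,T_2U,\dots,T_nU)$, where $U$ is uniform and each $T_j$ is a measure preserving bijection of $I$ modulo null sets.

Bijective copulas are extreme [9]. A diffuse copula gives mass zero to the graph of every Borel function of one coordinate.

We use three classical facts.

* **(F1)** A copula $\mu$ is extreme if and only if $S(\mu)=\{\sum_i f_i(X_i):f_i\in L^1(\lambda)\}$ is dense in $L^1(\mu)$; see [4], [14].
* **(F2)** The maximal correlation of a bivariate normal pair is the absolute value of its correlation; see [8].
* **(F3)** If $(U,V)$ is independent of $(U',V')$, then $\rho((U,U'),(V,V'))=\max\{\rho(U,V),\rho(U',V')\}$; see [20].

## 3 Notations

For a tuple $f=(f_1,\dots,f_n)$ of real Borel functions on $I$, write

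$$\Sigma f=\sum_i f_i(X_i),\qquad s(f)=\sum_i\lambda(f_i\ne0).$$

A function equal almost everywhere to some $\Sigma f$ is called a *sum*.

Divide $I$ into $N$ equal intervals. Let $A=(A_1,\dots,A_n)\in\{1,\dots,N\}^n$ be the label of the grid cube containing $X$. The *checkerboard copula* $\mu^N$ spreads the $\mu$-mass of each cube uniformly over that cube. For $T\subseteq\{1,\dots,n\}$, a subscript $T$ denotes the corresponding coordinates or marginal.

For $u\in I^n$, let $K_j^\mu(u)=\mu(X\le u\mid X_j=\cdot\,)\in L^1(\lambda)$. We use the following multivariate form of a metric of Trutschnig [19]:

$$D(\mu,\nu)=\max_j\sup_u\|K_j^\mu(u)-K_j^\nu(u)\|_1\ \ge\ d_\infty(\mu,\nu).$$

## 4 Sufficient Conditions

We show that $r(R)\ge1$ is sufficient for $\mathcal C_R$ to contain extreme copulas. We begin with the metric.

**Lemma 4.1.** *The space $(\mathcal C_R,D)$ is complete. If $\mu\in\mathcal C_R$, then $\mu^N\in\mathcal C_R$ and $D(\mu^N,\mu)\to0$. For any two copulas,*

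$$D(\mu,\nu)\le\frac{2n}N+\max_j\big\|\operatorname{Law}_\mu(A,X_j)-\operatorname{Law}_\nu(A,X_j)\big\|_{TV}.\tag{1}$$

*Proof.* A $D$-Cauchy sequence has a $d_\infty$-limit $\mu\in\mathcal C_R$. Its functions $K_j(u)$ converge in $L^1$, uniformly in $u$. Integration over intervals identifies the limits as $K_j^\mu(u)$. This gives completeness.

Every copula satisfies $\|K_j(u)-K_j(u')\|_1\le\sum_i|u_i-u_i'|$. If $u$ is a grid point, the event $\{X\le u\}$ is almost surely determined by $A$. Rounding $u$ to a grid point therefore gives (1).

At a grid point $u$, the function $K_j^{\mu^N}(u)$ is obtained by averaging $K_j^\mu(u)$ over the grid intervals. These averaging operators converge to the identity uniformly on the compact set $\{K_j^\mu(u):u\in I^n\}\subset L^1$. Hence $D(\mu^N,\mu)\to0$. Finally, $\mu^N\in\mathcal C_R$ by (F3). ∎

Let $\mathcal T$ consist of the singletons and of the pairs $\{i,j\}$ with $R_{ij}<1$. Whether a measure lies in $\mathcal C_R$ depends only on its marginals indexed by $\mathcal T$.

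**Lemma 4.2.** *Let $r=r(R)\ge1$, and let $Rb=rb$ with $b\ge0$, $b\ne0$. Suppose that $A$ has a strictly positive law $p$ on $\{1,\dots,N\}^n$. Then every real function $\varphi$ on this grid can be written as*

$$\varphi=\psi+\sum_i b_im_i,$$

*where $\psi(a)=\sum_i\psi_i(a_i)$, and $\mathbb E[m_i(A)\mid A_T]=0$ whenever $i\in T\in\mathcal T$.*

*Proof.* Let $E_i\subset L^2(p)$ be spanned by the functions of $a_T$ with $i\in T\in\mathcal T$. Put $H=\{i:b_i>0\}$. Since $R$ has zero diagonal, $|H|\ge2$.

Take $F\in\bigcap_{i\in H}E_i$ and $k\ne l$. A mixed second difference in the variables $a_k,a_l$ annihilates $E_i$ unless $i\in\{k,l\}$ and $R_{kl}<1$. So it annihilates $F$ if $H\ne\{k,l\}$. If $H=\{k,l\}$, the eigenvalue equation gives $R_{kl}=r\ge1$, and it annihilates $F$ again. Thus all mixed second differences of $F$ vanish, and $F$ is a sum of functions of single variables.

Let $\psi$ be the orthogonal projection of $\varphi$ on $\bigcap_{i\in H}E_i$. Then $\varphi-\psi\in\sum_{i\in H}E_i^\perp$. This gives $m_i\in E_i^\perp$ for $i\in H$, and we take $m_i=0$ otherwise. ∎

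The next lemma is the main construction. Inside each cube we place a degenerate Gaussian law and translate it by an amount of order $\varepsilon$ that encodes a test function. The relevant marginals change only by $O(\varepsilon^2)$, so they can be repaired exactly without destroying the code.

**Lemma 4.3.** *Let $r(R)\ge1$, $\varphi\in C(I^n)$ and $\eta>0$. The copulas $\nu\in\mathcal C_R$ with $\operatorname{dist}_{L^1(\nu)}(\varphi,S(\nu))<\eta$ are $D$-dense in $\mathcal C_R$.*

*Proof.* Let $\mu\in\mathcal C_R$. By mixing in a small multiple of $\lambda^n$, we may assume that every grid cube has positive mass. Take $N$ so large that $D(\mu,\mu^N)+2n/N$ is as small as desired, and that $\varphi$ is uniformly within $\eta/3$ of a function $\bar\varphi(A)$. Let $p$ be the law of $A$ under $\mu$, and write $\bar\varphi=\psi+\sum b_im_i$ as in Lemma 4.2. Put $m=(m_1,\dots,m_n)$.

Use the coordinates $x_i=(a_i-1+\Phi(z_i))/N$, where $\Phi$ is the standard normal distribution function. Under $\lambda$, the label $a_i$ is uniform and $z_i$ is an independent standard normal variable.

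The matrix $\mathrm{Id}-R/r$ is positive semidefinite, has unit diagonal, and annihilates $b$. Let $\gamma$ be the centred Gaussian law with this covariance. Then $b\cdot z=0$ for $\gamma$-almost every $z$. By (F2) and (F3), the measure $\theta_0=p\otimes\gamma$ belongs to $\mathcal C_R$.

Choose $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$ and

$$\|\bar\varphi-\psi\|_\infty\int(1-\chi)\,d\gamma<\eta/3.$$

For $0<\varepsilon\le1$, define a probability $\theta_\varepsilon$ as follows. The label $A$ has law $p$, and given $A=a$ the law of $z$ is

$$\big(\chi\gamma\text{ translated by }\varepsilon m(a)\big)+(1-\chi)\gamma .$$

Everything except $\varepsilon$ is now fixed, and the implied constants below do not depend on $\varepsilon$.

For $T\in\mathcal T$, the Gaussian marginal $\gamma_T$ is non-degenerate. Under $\gamma$, the vector $z$ is a linear function of $z_T$ plus an independent Gaussian vector. It follows that $(\chi\gamma)_T$ has a smooth, compactly supported Lebesgue density $k_T$. The $T$-marginal of $\theta_\varepsilon-\theta_0$ has at $(a_T,z_T)$ the density

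$$p_T(a_T)\,\mathbb E\big[k_T(z_T-\varepsilon m_T(A))-k_T(z_T)\,\big|\,A_T=a_T\big].$$

The linear term of its Taylor expansion vanishes by Lemma 4.2. So this density is $O(\varepsilon^2)$, and it is supported in a fixed compact set. In the original coordinates, this says

$$(\theta_\varepsilon-\theta_0)_T=d_T\,\lambda^{T},\qquad\|d_T\|_\infty=O(\varepsilon^2).$$

These densities are consistent: $\int d_i\,d\lambda=0$ and $\int d_{ij}\,dx_j=d_i$. Therefore, for

$$d=\sum_i d_i+\sum_{\{i,j\}\in\mathcal T}(d_{ij}-d_i-d_j),$$

the measure $d\cdot\lambda^n$ has $T$-marginal $d_T\lambda^T$ for every $T\in\mathcal T$. Put $\delta=\|d\|_\infty=O(\varepsilon^2)$ and, for small $\varepsilon$,

$$\nu=(1-\delta)\theta_\varepsilon+\big(\delta-(1-\delta)d\big)\lambda^n .\tag{2}$$

The density in the second term lies in $[0,2\delta]$, so $\nu\ge0$. For $T\in\mathcal T$ we have exactly

$$\nu_T=(1-\delta)(\theta_0)_T+\delta\lambda^T .$$

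Hence $\nu\in\mathcal C_R$.

Since $k_{\{j\}}$ is smooth with compact support, the laws of $(A,X_j)$ under $\nu$ and under $\mu^N$ differ by $O(\varepsilon)$ in total variation. By (1), $D(\nu,\mu^N)\le2n/N+O(\varepsilon)$.

Finally, consider

$$h=\psi(a)+\varepsilon^{-1}\sum_i b_iz_i\ \in S(\nu).$$

It equals $\bar\varphi(a)$ on the translated part of $\theta_\varepsilon$, and $\psi(a)$ on the other part. The second term of (2) contributes $O(\delta/\varepsilon)=O(\varepsilon)$ to $\int|\bar\varphi-h|\,d\nu$. Thus $\|\varphi-h\|_{L^1(\nu)}\le2\eta/3+O(\varepsilon)$, and it remains to take $\varepsilon$ small. ∎

**Theorem 4.4.** *Let $r(R)\ge1$. The diffuse extreme copulas with $R(\mu)=R$ form a dense $G_\delta$ subset of $(\mathcal C_R,D)$. The extreme copulas with $R(\mu)=R$ also form a dense $G_\delta$ subset of $(\mathcal C_R,d_\infty)$.*

*Proof.* We express each of the three properties as a countable intersection of $D$-open dense sets.

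*Extremality.* Let $(\varphi_l)$ be dense in $C(I^n)$. Consider the set of $\nu\in\mathcal C_R$ such that $\|\varphi_l-\Sigma f\|_{L^1(\nu)}<1/k$ for some continuous tuple $f$. It is $d_\infty$-open. It is $D$-dense by Lemma 4.3, because continuous functions are dense in $L^1(\lambda)$. By (F1), the intersection over $k,l$ is the set of extreme copulas in $\mathcal C_R$.

*Equality $R(\mu)=R$.* The set where $R(\nu)_{ij}>R_{ij}-1/k$ is $d_\infty$-open. Given $\mu\in\mathcal C_R$, use the coordinates of the preceding proof and take $p\otimes\gamma'$. Here $\gamma'$ is centred Gaussian with unit variances, correlation $R_{ij}$ between $z_i$ and $z_j$, and all other correlations zero. By (F2) and (F3), this copula lies in $\mathcal C_R$ and attains $R_{ij}$. By (1), it is within $2n/N$ of $\mu^N$. So the set is $D$-dense.

*Diffuseness.* For $i\neq j$, put

$$\kappa_l(\nu)=\sum_J\int\nu(X_i\in J\mid X_j)^2\,d\nu,$$

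where $J$ runs over the dyadic intervals of length $2^{-l}$. This function is $D$-continuous. As $l\to\infty$, it decreases to the expected sum of the squared masses of the conditional atoms. The set where $\kappa_l<1/k$ for some $l$ is $D$-open and contains all checkerboard copulas in $\mathcal C_R$, so it is dense.

Baire's theorem gives the first assertion. The second follows because the first two families of sets are $d_\infty$-open and $d_\infty\le D$. ∎

## 5 Necessary Conditions

Until the end of the proof of Theorem 5.4, fix $\mu\in\mathcal C_R$ with $r=r(R)<1$, and put $\beta=(1-r)/2$.

For square integrable $u_i=u_i(X_i)$, the definition of $R(\mu)$ gives

$$\Big|\sum_{i\ne j}\operatorname{Cov}(u_i,u_j)\Big|\le r\sum_i\operatorname{Var}u_i .$$

Consequently

$$\operatorname{Var}\Big(\sum_i u_i\Big)\ge(1-r)\sum_i\operatorname{Var}u_i,\tag{3}$$

and, when all $u_i\ge0$,

$$\sum_{i\ne j}\mathbb Eu_iu_j\le r\sum_i\mathbb Eu_i^2+\Big(\sum_i\mathbb Eu_i\Big)^2.\tag{4}$$

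**Lemma 5.1.** *If $s(f)\le\beta$, then $\mu(\Sigma f\ne0)\ge\beta s(f)$. If in addition the $f_i$ are integrable, then $\|\Sigma f\|_1\ge\beta\sum_i\|f_i\|_1$.*

*Proof.* For $t\ge0$, let $M_t$ be the number of indices $i$ with $|f_i(X_i)|>t$. Then $\mathbb EM_t\le\beta$. Applying (4) to indicators gives

$$\mathbb E\big[M_t-M_t(M_t-1)\big]\ge(1-r-\mathbb EM_t)\,\mathbb EM_t\ge\beta\,\mathbb EM_t.\tag{5}$$

We have $M_0-M_0(M_0-1)\le1_{\{M_0=1\}}\le1_{\{\Sigma f\ne0\}}$. This proves the first claim.

For real numbers $y_i$, isolating a term of largest modulus shows that

$$\Big|\sum_i y_i\Big|\ge\sum_i|y_i|-\sum_{i\ne j}\min(|y_i|,|y_j|).$$

For $y_i=f_i(X_i)$, the right side is $\int_0^\infty[M_t-M_t(M_t-1)]\,dt$. Integrating (5) in $t$ proves the second claim. ∎

The next lemma assumes no integrability.

**Lemma 5.2.** *Let $f^k$ be tuples whose entries have median $0$, and let $c_k$ be constants. If $c_k+\Sigma f^k\to0$ in probability, then $f_i^k\to0$ in probability for every $i$.*

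*Proof.* Let $X'$ be an independent copy of $X$, and put $Y_i^k=f_i^k(X_i)-f_i^k(X_i')$. Then $\sum_iY_i^k\to0$ in probability. By (F3), inequalities (3) and (4) also hold for functions of the pairs $(X_i,X_i')$. Since $\lambda(|f_i^k|>t)\le2\mathbb P(|Y_i^k|>t)$, it suffices to show that $Y_i^k\to0$ in probability.

Suppose not. Along a subsequence, $\max_i\mathbb P(|Y_i^k|>t)>\alpha$ for some $t>0$ and some $0<\alpha\le(1-r)/(4n)$. Divide $Y^k$ by the least $t_k$ with $\max_i\mathbb P(|Y_i^k|>t_k)\le\alpha$. Since $t_k\ge t$, the sum still tends to $0$, and now

$$\max_i\mathbb P(|Y_i^k|>1)\le\alpha\le\max_i\mathbb P(|Y_i^k|\ge1).\tag{6}$$

Fix $L\ge1$. Put $u_i=\min(|Y_i^k|,L)$ and $v=\sum_i\mathbb Eu_i^2$. The triangle inequality gives

$$u_i\le\sum_{j\ne i}u_j+\min\Big(\Big|\sum_jY_j^k\Big|,L\Big).$$

Multiply by $u_i$, sum over $i$, take expectations, and use (4). As $k\to\infty$, we get

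$$(1-r)v\le\Big(\sum_i\mathbb Eu_i\Big)^2+o(1).$$

By (6), $\mathbb Eu_i\le1+\sqrt\alpha\,\|u_i\|_2$. So the square on the right is at most $2n^2+2n\alpha v$. Therefore

$$\limsup_k\sum_i\mathbb E\min(|Y_i^k|,L)^2\le\frac{4n^2}{1-r}\qquad\text{for every }L\ge1 .$$

It follows that $(Y^k)$ is tight, and that a subsequential limit $Y$ in distribution is square integrable. This limit is symmetric and satisfies $\sum_iY_i=0$. Inequality (3) passes to bounded continuous truncations of the $Y_i$, and then to the $Y_i$ themselves. Hence $Y=0$. But (6) and the portmanteau theorem give $\mathbb P(\max_i|Y_i|\ge1)\ge\alpha$, a contradiction. ∎

**Lemma 5.3.**

1. *A limit in $\mu$-probability of sums is a sum.*
2. *There is $\varepsilon_0>0$ such that every sum $F$ with $\mu(F\ne0)\le\varepsilon_0$ can be written as $\Sigma f$ with $s(f)\le\mu(F\ne0)/\beta$.*
3. *There is $K<\infty$ such that $\sum_i\|f_i-\int f_i\,d\lambda\|_1\le K\|\Sigma f\|_1$ for all integrable tuples $f$.*

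*Proof.* (1) Let $\Sigma f^k\to F$. By Lemma 5.2, each difference $f_i^k-f_i^l$, less a median, tends to $0$ in probability as $k,l\to\infty$. So along a subsequence there are constants $c_i^k$ such that $f_i^k-c_i^k$ converges almost everywhere to some $f_i$. Then $F-\Sigma f$ is constant, and $F$ is a sum.

(2) Consider any sequence of sums $F_k=c_k+\Sigma f^k$, where the entries of $f^k$ have median $0$ and $\mu(F_k\ne0)\to0$. Suppose that $s(f^k)>\beta$ along a subsequence. Choose $t_k>0$ with $\sum_i\lambda(|f_i^k|>t_k)>\beta$. Since $F_k/t_k\to0$ in probability, this contradicts Lemma 5.2.

So $s(f^k)\le\beta\le1/2$ for large $k$. Then $F_k$ and all the $f_i^k(X_i)$ vanish on a common set of positive measure, which forces $c_k=0$. Lemma 5.1 now gives $s(f^k)\le\mu(F_k\ne0)/\beta$. Hence no sequence of counterexamples with $\mu(F_k\neq0)\to0$ exists.

(3) We have $\|g-\int g\|_1\le2\|g-c\|_1$ for every constant $c$. So if the claim fails, there are tuples with medians $0$ such that $\sum_i\|f_i^k\|_1=1$ and $\|c_k+\Sigma f^k\|_1\to0$. By Lemma 5.2, $f_i^k\to0$ in probability, and hence $c_k\to0$.

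Choose $t_k\to0$ so slowly that the tuples $g_i^k=f_i^k1_{\{|f_i^k|>t_k\}}$ satisfy $s(g^k)\to0$. Then $\sum_i\|g_i^k\|_1\to1$ and $\|\Sigma g^k\|_1\to0$. This contradicts Lemma 5.1. ∎

**Theorem 5.4.** *If $r(R(\mu))<1$, then $\mu$ is not extreme. It is not even absolutely continuous with respect to an extreme copula.*

*Proof.* Suppose that $\mu\ll\mu'$ with $\mu'$ extreme. By (F1), every bounded Borel function is a limit of sums in $\mu'$-probability, and hence in $\mu$-probability. By Lemma 5.3(1), it is a sum $\mu$-almost everywhere.

Choose $N$ with $1/N\le\varepsilon_0$ and $(1+1/\beta)/N\le\beta$. Each grid cube $Q$ has mass at most $1/N$. So Lemma 5.3(2) gives tuples $f^Q$ with

$$1_Q=\Sigma f^Q,\qquad s(f^Q)\le\mu(Q)/\beta .$$

Let $e_i$ be the tuple whose $i$th entry is the constant $1$ and whose other entries are $0$. For a grid interval $J$, put

$$g=\sum_{Q\subseteq\{x_i\in J\}}f^Q-1_Je_i .$$

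Then $\Sigma g=0$ almost everywhere. The slab $\{x_i\in J\}$ has mass $1/N$, so $s(g)\le(1+1/\beta)/N\le\beta$. By Lemma 5.1, $g=0$ almost everywhere. Summing over $J$, we obtain

$$\sum_Qf^Q=e_i .$$

The left side does not depend on $i$, whereas $e_1\ne e_2$. This is a contradiction. ∎

Theorems 4.4 and 5.4 together give the characterization.

**Theorem 5.5.** *For a symmetric matrix $R$ with zero diagonal and entries in $[0,1]$, the following are equivalent.*

1. *$r(R)\ge1$.*
2. *Some extreme copula has $R(\mu)=R$.*
3. *Some diffuse extreme copula has $R(\mu)=R$.*
4. *$\mathcal C_R$ contains an extreme copula.*
5. *The extreme copulas in $\mathcal C_R$ form a dense $G_\delta$ subset of $(\mathcal C_R,d_\infty)$.*

*Proof.* By Theorem 4.4 and its proof, (1) implies all the other statements. Each of (2), (3) and (5) implies (4). Theorem 5.4, whose proof applies to every member of $\mathcal C_R$ when $r(R)<1$, shows that (4) implies (1). ∎

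**Corollary.** *Every extreme copula satisfies $\max_{i\ne j}\rho(X_i,X_j)\ge1/(n-1)$. The independence copula is a uniform limit of diffuse extreme copulas whose pairwise maximal correlations all equal $1/(n-1)$.*

*Proof.* We have $r(R)\le(n-1)\max_{i\ne j}R_{ij}$, with equality when the off-diagonal entries are equal. Apply Theorems 5.4 and 4.4. ∎

**Example 5.1.** For $n=2$, every extreme copula has maximal correlation $1$. In other words, the Markov operator of an extreme doubly stochastic measure has norm $1$ on the functions of mean zero.

For $n=3$, the condition $r(R)\ge1$ is equivalent to $\det(\mathrm{Id}-R)\le0$. This reads

$$R_{12}^2+R_{13}^2+R_{23}^2+2R_{12}R_{13}R_{23}\ge1 .$$

So three numbers in $[0,1]$ are the maximal correlations of an extreme trivariate copula exactly when their arccosines add up to at most $\pi$.

## 6 A decomposition into extreme copulas

Below the threshold, a diffuse copula splits into the simplest extreme copulas. The proof follows a pattern familiar from hypergraph matchings: we round at random and then correct the errors exactly.

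Let $\mu$ be diffuse with $r(R(\mu))<1$. On $\Omega=I^n\times I$, with the maximum metric, put $P=\mu\otimes\lambda$ and

$$q_0(x,t)=x,\qquad q_i(x,t)=(x_i,t)\quad(1\le i\le n).$$

Let $\mathcal K_0$ be the set of probabilities that have a bounded density with respect to $P$ and give each $q_a$, $0\le a\le n$, the same law as $P$ does. Call $\sigma\in\mathcal K_0$ *regular* if its density is also bounded away from $0$. Mixing with $P$ shows that regular measures are weakly dense in $\mathcal K_0$.

Fix a regular $\sigma$. Let $W$ be the space of functions $v=\sum_{a=0}^nf_a$, where each $f_a$ is integrable and $q_a$-measurable. We need two observations.

* **(W1)** For $a\ne b$, the conditional law of $q_a$ given $q_b$ is atomless under $\sigma$. Under $P$, this follows from the diffuseness of $\mu$ and the independence of $t$. It passes to $\sigma\ll P$.

* **(W2)** Every $v\in W$ has a representation with $\sum_a\|f_a\|_1\le K'\|v\|_1$, where $K'$ does not depend on $v$. It suffices to check this for $P$, since the norms are equivalent. Move the $t$-averages of $f_1,\dots,f_n$ into $f_0$, so that $f_0=\int v\,dt$. Then apply Lemma 5.3(3) to $v(\cdot,t)-f_0$ for each $t$. The remaining function $\int(v(\cdot,t)-f_0)\,d\mu$ of $t$ is absorbed in $f_1$.

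Write $E_ah=\mathbb E_\sigma[h\mid q_a]$. Norms and unmarked integrals below refer to $\sigma$.

**Lemma 6.1.** *Let $B\ge2$ and $0\le h_k\le B$. Suppose that $\|E_ah_k-1\|_1\to0$ for every $a$. Then there are $0\le h_k'\le B$ with $E_ah_k'=1$ for every $a$ and $\|h_k-h_k'\|_1\to0$.*

*Proof.* Let $\mathcal H=\{0\le h\le B:E_ah=1\text{ for all }a\}$. This convex set contains $1$. Suppose that $\operatorname{dist}_{L^1}(h_k,\mathcal H)>\varepsilon$ along a subsequence. The Hahn–Banach theorem gives functions $|g_k|\le1$ with

$$\int g_kh_k>\varepsilon+\sup_{h\in\mathcal H}\int g_kh .$$

The set $\{0\le h\le B\}$ is convex and weak-$*$ compact in $L^\infty$. The expression $\int(g_kh+v(1-h))$ is affine in each of $h$ and $v$, and weak-$*$ continuous in $h$. The minimax theorem [6] therefore gives

$$\sup_{h\in\mathcal H}\int g_kh=\sup_{0\le h\le B}\,\inf_{v\in W}\int\big(g_kh+v(1-h)\big)=\inf_{v\in W}\int\Psi_k(v),$$

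where $\Psi_k(v)=v+B(g_k-v)^+$. Choose $v_k\in W$ with

$$\int\Psi_k(v_k)<\int g_kh_k-\varepsilon\le B .\tag{7}$$

Pointwise, $\Psi_k(v)\ge|v|-2$. So $(v_k)$ is bounded in $L^1$. By (W2), $v_k=\sum_af_a^k$ with each sequence $(f_a^k)_k$ bounded in $L^1$.

We use the Kadec–Pełczyński splitting lemma [11]: a bounded sequence $(f^k)$ in $L^1$ has a subsequence for which $f^k1_{\{|f^k|\le L_k\}}$ is uniformly integrable, with suitable levels $L_k\to\infty$. Let $u_a^k$ be these truncations of $f_a^k$, and put $u_k=\sum_au_a^k$. Then $u_k=v_k$ outside sets whose measure tends to $0$. Since $\Psi_k\ge-2$ and $\Psi_k(u_k)$ is uniformly integrable,

$$\int\Psi_k(u_k)\le\int\Psi_k(v_k)+o(1).$$

The functions $1-E_ah_k$ are uniformly bounded and tend to $0$ in probability. Hence

$$\int u_k(1-h_k)=\sum_a\int u_a^k(1-E_ah_k)\to0 .$$

It follows that

$$\int g_kh_k\le\int u_kh_k+B\int(g_k-u_k)^+=\int\Psi_k(u_k)+o(1)\le\int\Psi_k(v_k)+o(1).$$

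This contradicts (7). ∎

**Lemma 6.2.** *Fix $a$ and $0<\varepsilon<1$. Every regular $\sigma$ is a weak limit of measures $\nu\in\mathcal K_0$ for which some continuous map $G$ into $\Omega$ satisfies*

$$\int|\omega-G(q_a\omega)|\,d\nu(\omega)<3\varepsilon .\tag{8}$$

*Proof.* Partition $\Omega$ into non-empty Borel sets $\Omega_1,\dots,\Omega_M$ of diameter at most $\varepsilon$. Let $p_l(y)=\sigma(\Omega_l\mid q_a=y)$. Call $l$ *heavy at $y$* if $p_l(y)\ge\varepsilon/M$. The total weight $w(y)$ of the heavy indices is at least $1-\varepsilon$.

Attach independent uniform random variables to the dyadic cells of level $k$ in the range of $q_a$. Using the variable of the cell that contains $y$, choose measurably a heavy index $\xi(y)$, equal to $l$ with probability $p_l(y)/w(y)$. For $\omega\in\Omega_l$ and $y=q_a\omega$, put

$$h_k(\omega)=\begin{cases}w(y)/p_l(y)&\text{if }l=\xi(y),\\ 0&\text{if }l\text{ is heavy at }y\text{ and }l\ne\xi(y),\\ 1&\text{otherwise.}\end{cases}$$

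Then $0\le h_k\le B:=\max(2,M/\varepsilon)$, and $E_ah_k=1$ for every outcome. Each value $h_k(\omega)$ has expectation $1$. Values at two points whose $q_a$-images lie in different cells are independent.

Let $b\ne a$, and let $\omega,\omega'$ have law $\sigma$ and be conditionally independent given a common value of $q_b$. The expectation of $\|E_bh_k-1\|_2^2$ is at most $B^2$ times the probability that $q_a\omega$ and $q_a\omega'$ lie in the same cell. By (W1), this tends to $0$. The same computation with two independent points shows that $\int\varphi(h_k-1)\to0$ in mean square for each $\varphi\in C(\Omega)$.

Using a countable dense family of such $\varphi$, we can thus fix outcomes so that $E_bh_k\to1$ in $L^1$ for all $b$, and $h_k\sigma\to\sigma$ weakly. Let $G_k(y)$ be a fixed point of $\Omega_{\xi(y)}$. The indices that are not heavy carry mass at most $\varepsilon$, so

$$\int|\omega-G_k(q_a\omega)|\,h_k\,d\sigma\le2\varepsilon .$$

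Replace $h_k$ by the function $h_k'$ of Lemma 6.1. Then $h_k'\sigma\in\mathcal K_0$ converges weakly to $\sigma$, and the last integral becomes at most $2\varepsilon+o(1)$. Approximating $G_k$ by a continuous map, in $L^1$ of the law of $q_a$, gives (8) for large $k$. ∎

**Theorem 6.3.** *Let $\mu$ be a diffuse copula with $r(R(\mu))<1$. There is a Borel map $\tau:I^n\to I$ such that $V=\tau(X)$ is uniform and, for every $i$, is independent of $X_i$ and determines $X$ almost surely together with $X_i$. Consequently*

$$\mu=\int_0^1\mu_v\,dv,$$

*where almost every $\mu_v$ is a bijective copula concentrated on $\tau^{-1}(v)$.*

*Conversely, if $r(R)\ge1$, some diffuse copula with $R(\mu)=R$ is not a mixture of bijective copulas.*

*Proof.* Let $\mathcal K$ be the weak closure of $\mathcal K_0$. It is compact and metrizable, and all its members give each $q_a$ the same law as $P$ does. The set of $\nu\in\mathcal K$ satisfying (8) for some continuous $G$ is open, and it is dense by Lemma 6.2. By Baire's theorem, some $\nu\in\mathcal K$ lies in these sets for all $a$ and all $\varepsilon=1/k$, $k\ge2$. Under this $\nu$, the point $\omega$ is almost surely a Borel function of $q_a\omega$, for each $a$.

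Let $(X,V)$ have law $\nu$. The case $a=0$ shows that $X$ has law $\mu$ and that $V=\tau(X)$ for a Borel map $\tau$. The case $a=i$ shows that $(X_i,V)$ is uniform on the square and determines $X$. So for almost every $v$, the conditional law $\mu_v$ of $X$ given $V=v$ is a copula on $\tau^{-1}(v)$ in which each coordinate determines all the others. Such a copula is bijective.

For the converse, take a diffuse extreme copula with $R(\mu)=R$ from Theorem 4.4. In any representation of it as a mixture of copulas, almost every component equals $\mu$. But a diffuse copula is not bijective. ∎

**Example 6.1.** Take independent centred Gaussian vectors $G^1,G^2,\dots$ in $\mathbb R^n$, with unit variances and all correlations equal to $c\in(0,1/(n-1))$. Encode each sequence $(G_i^k)_k$ as a uniform variable $X_i$ by an isomorphism of probability spaces. The resulting copula is diffuse. Its bivariate marginals are singular, by the law of large numbers. Its maximal correlations equal $c$, by (F2), (F3) and $L^2$ approximation.

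This copula passes the singularity test of [9]. It is nevertheless not extreme, and Theorem 6.3 splits it into bijective copulas.

**Example 6.2.** Diffuseness cannot simply be dropped from Theorem 6.3. Mix $\lambda^n$ with a small multiple of a copula under which $X_2=2X_1\bmod1$. The spectral radius is then below $1$. The mixture charges the graph of the doubling map, which no bijective copula does.

## 7 Application

Let $F_1,\dots,F_n$ be continuous distribution functions. For a bounded Borel function $g$ on $\mathbb R^n$, put

$$J_g(\mu)=\int g\big(F_1^{-1}(x_1),\dots,F_n^{-1}(x_n)\big)\,d\mu(x).$$

A joint law with these marginals has the same maximal correlations as its copula.

Suppose first that a model bounds the pairwise maximal correlations by $R$, and that $g$ is continuous. Then $J_g$ is $d_\infty$-continuous, since the quantile functions have only countably many discontinuities. If $r(R)\ge1$, Theorem 4.4 gives

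$$\max_{\mu\in\mathcal C_R}J_g(\mu)=\sup\{J_g(\mu):\mu\text{ extreme},\ R(\mu)=R\}.$$

So the reduction to extreme copulas in [9] survives the constraint. If $r(R)<1$, no extreme copula is feasible at all.

Now maximize $J_g$ over all copulas, for any bounded Borel $g$. A unique maximizer is extreme, so Theorem 5.4 shows that it has $r(R(\mu))\ge1$. Thus any maximizer whose pairwise maximal correlations are all below $1/(n-1)$ certifies that the solution is not unique.

If a maximizer is diffuse and has $r(R(\mu))<1$, then $J_g(\mu)=\int J_g(\mu_v)\,dv$ by Theorem 6.3. Almost every $\mu_v$ is therefore a maximizer too, and the problem has a deterministic solution given by invertible maps.

## 8 References

[1] N. Ahmad, H. K. Kim, R. J. McCann: Extremal doubly stochastic measures and optimal transportation. arXiv:1004.4147, 2010.

[2] G. Birkhoff: Lattice Theory, revised edition. American Mathematical Society, 1948.

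[3] N. P. Dietrich, J. Fernández Sánchez, W. Trutschnig: On d-stochastic measures with fractal support and uniform (d−1)-marginals, and related results. arXiv:2604.08505, 2026.

[4] R. G. Douglas: On extremal measures and subspace density. Michigan Math. J. 11, 243–246, 1964.

[5] F. Durante, J. Fernández Sánchez, W. Trutschnig: A typical copula is singular. J. Math. Anal. Appl. 430, 517–527, 2015.

[6] K. Fan: Minimax theorems. Proc. Nat. Acad. Sci. USA 39, 42–47, 1953.

[7] I. Feshchenko: When is the sum of complemented subspaces complemented? Studia Math. 252, 1–26, 2020.

[8] H. Gebelein: Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. Z. Angew. Math. Mech. 21, 364–379, 1941.

[9] P. P. Ghosh, S. K. Bhandari: Characterization of Extreme Copulas. arXiv:1709.02472, 2017.

[10] K. Hestir, S. C. Williams: Supports of doubly stochastic measures. Bernoulli 1, 217–243, 1995.

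[11] M. I. Kadec, A. Pełczyński: Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Studia Math. 21, 161–176, 1962.

[12] M. Kassabov: Subspace arrangements and property T. Groups Geom. Dyn. 5, 445–477, 2011.

[13] G. Kun: The measurable Hall theorem fails for treeings. arXiv:2106.02013, 2021.

[14] J. Lindenstrauss: A remark on extreme doubly stochastic measures. Amer. Math. Monthly 72, 379–382, 1965.

[15] V. Losert: Counterexamples to some conjectures about doubly stochastic measures. Pacific J. Math. 99, 387–397, 1982.

[16] R. Lyons, F. Nazarov: Perfect matchings as IID factors on non-amenable groups. European J. Combin. 32, 1115–1125, 2011.

[17] M. Sipser, D. A. Spielman: Expander codes. IEEE Trans. Inform. Theory 42, 1710–1722, 1996.

[18] V. N. Sudakov: Geometric Problems in the Theory of Infinite-Dimensional Probability Distributions. Proc. Steklov Inst. Math. 141, 1979.

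[19] W. Trutschnig: On a strong metric on the space of copulas and its induced dependence measure. J. Math. Anal. Appl. 384, 690–705, 2011.

[20] H. S. Witsenhausen: On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28, 100–113, 1975.
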